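\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bphi}{\boldsymbol{\varphi}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{Tight Iteration Bounds for ADMM-based\\ Suboptimal Linear Model Predictive Control}
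\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A model predictive controller on a fixed clock can afford only a fixed number of solver iterations per sample. Srikanthan, Karapetyan, Kumar and Matni showed that enough warm-started iterations of the alternating direction method of multipliers (ADMM) stabilize a linear system with state and input constraints. For their algorithm, we determine the worst-case order of the required number at every step size. Let $\kappa$ be the condition number of the cost and $\gamma$ a bound on the ratio of optimal cost to stage cost. The usual step size needs $\Theta(\sqrt{\kappa}\log(\kappa\gamma))$ iterations, and the best step size needs $\Theta(\sqrt{\kappa\log\gamma\log(\kappa\gamma)})$. Our upper bound is explicit, covers general convex constraints and cold starts, and involves no Lipschitz constant of the solution map. We also show that, on a fixed sublevel set of the optimal cost, a number of iterations independent of the horizon suffices. The earlier bound grows exponentially with the horizon for exponentially unstable plants.
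\end{abstract}

\section{Introduction}

When the solver in model predictive control (MPC) is stopped early and restarted from its last iterate, it becomes a dynamical system in feedback with the plant. The designer then needs to know how many iterations per sample keep this loop feasible and stable. We answer this question, up to constant factors, for the ADMM-based scheme of Srikanthan, Karapetyan, Kumar and Matni \cite{source}.

General stability results for system-optimizer dynamics appear in \cite{graichen,liao2020,zanelli}. For input-constrained linear systems and gradient methods, explicit iteration counts, regions of attraction (ROAs) and cost bounds are given in \cite{liao2021,leung,karapetyan}. For ADMM, the linear regime near the origin is analyzed in \cite{darup}, a distributed scheme in \cite{bestler}, and a scheme with a computation governor in \cite{leeuwen}. Other algorithms obtain stability with any number of iterations by shifting the previous plan and enforcing cost descent \cite{scokaert,feller}. The scheme considered here does neither.

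The closest result is \cite[Theorem 4]{source}. For polytopic constraints, a sufficiently large condition number $\kappa$ and an accurate initial iterate, it certifies stability with a number of iterations of order $\sqrt\kappa$ times a logarithm. The logarithm contains a Lipschitz constant $L_1$ of the primal-dual solution map. With state constraints, $L_1$ is not computed in \cite{source}, and it can be arbitrarily large for a fixed plant and cost (Section~\ref{sec:examples}). That paper gives no lower bound, and it leaves tighter bounds and the initialization of the solver open.

We keep the iteration, the warm start and the applied input of \cite{source}. Let $\sigma\ge1$ be the factor by which the step size differs from the usual one of \cite{nishihara,giselsson}, and let $\gamma\geq2$ bound the ratio of optimal cost to stage cost. We prove three results.
\begin{enumerate}
\item A number of iterations of order $\sqrt\kappa\,(\sigma\log\gamma+\sigma^{-1}\log\kappa)$ gives recursive feasibility and exponential stability (Theorem~\ref{thm:upper}). The count is explicit, holds for every $\kappa$, and can be chosen independently of the convex constraint sets.
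\item On a fixed sublevel set of the optimal cost and with a fixed step size, one iteration count serves all sufficiently long horizons (Theorem~\ref{thm:horizon}).
\item The order in the first result cannot be improved, for any step size (Theorem~\ref{thm:lower}). Thus the step size that optimizes the standard contraction bound does not minimize the number of iterations needed for stability.
\end{enumerate}
The upper bounds track the cost of the feasible iterate, as in \cite{scokaert,graichen}, and use the level-set argument of \cite{limon}. The ratio $\gamma$ is familiar from relaxed dynamic programming \cite{gruene}. To control the last iterate we use a decreasing majorant of the objective error. Davis and Yin \cite{davis} use this device under a step size restriction, and our majorant is a modification of the Douglas--Rachford envelope \cite{patrinos}; see also \cite{liu} for recent last-iterate bounds on static problems. We prove the estimates that we need.

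\textbf{Notation:} The extreme eigenvalues of a matrix with real spectrum are $\lambda^-(\cdot)$ and $\lambda^+(\cdot)$. We write $\|x\|_M^2=x^\top Mx$, and logarithms are natural.

\section{Problem Formulation}

The plant is $x_{t+1}=Ax_t+Bu_t$, with constraints $x_t\in\cX\subseteq\R^n$ and $u_t\in\cU\subseteq\R^m$.

\begin{assumption}\label{as:1}
The pair $(A,B)$ is stabilizable and $Q,R\succ0$.
\end{assumption}

Let $P\succ0$ solve the Riccati equation $P=Q+A^\top PA-K^\top SK$, where $S=R+B^\top PB$ and $K=S^{-1}B^\top PA$.

\begin{assumption}\label{as:2}
The sets $\cX,\cU$ are closed and convex. For some $c>0$, every $x$ in $\Gamma:=\{x:\|x\|_P^2\le c\}$ satisfies $x\in\cX$ and $-Kx\in\cU$.
\end{assumption}

Both assumptions are in force throughout. The set $\Gamma$ is also required in \cite{source}.

For a horizon $N\ge1$, a \emph{plan} is a vector $\bu=(\xi_0,\nu_0,\dots,\nu_{N-1})\in\R^{s}$, $s=n+Nm$. Its predicted states are $\xi_{i+1}=A\xi_i+B\nu_i$. Completing squares, its cost is
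\begin{equation}\label{eq:J}
J(\bu)=\|\bu\|_M^2:=\|\xi_N\|_P^2+\sum_{i=0}^{N-1}\big(\|\xi_i\|_Q^2+\|\nu_i\|_R^2\big)=\|\xi_0\|_P^2+\sum_{i=0}^{N-1}\|\nu_i+K\xi_i\|_S^2 .
\end{equation}
Let $\cC(x)$ be the set of plans with $\xi_0=x$, all $\xi_i\in\cX$ and all $\nu_i\in\cU$. The optimal control problem is
\[
V(x)=\min\{J(\br):\br\in\cC(x)\}.
\]
Its unique minimizer is $\br^\star(x)$, and $V(x)=\infty$ if $\cC(x)$ is empty. We write $J_N,V_N,M_N$ when the horizon varies.

\subsection{The ADMM-based Controller}

Fix a step size $\rho>0$ and a relaxation parameter $\alpha\in(0,2)$. Let $\Pi_x$ be the Euclidean projection onto $\cC(x)$. One iteration $\mathcal T(\cdot\,;x)$ of \cite{source} acts on $\bphi=(\br,\bv)$ by
\begin{align*}
\bu^{k+1}&=\argmin_{\bu}\ J(\bu)+\tfrac\rho2\|\bu-\br^k+\bv^k\|^2,\\
\br^{k+1}&=\Pi_x\big(\alpha\bu^{k+1}+(1-\alpha)\br^k+\bv^k\big),\\
\bv^{k+1}&=\bv^k+\alpha\bu^{k+1}+(1-\alpha)\br^k-\br^{k+1}.
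\end{align*}
At time $t$ the controller runs $\ell$ iterations from the previous iterate. It applies the first input $u_t$ of the resulting plan $\br_t$:
\begin{equation}\label{eq:loop}
\bphi_t=(\br_t,\bv_t)=\mathcal T^\ell(\bphi_{t-1};x_t),\qquad x_{t+1}=Ax_t+Bu_t .
\end{equation}
The state of this loop is $(x_t,\bphi_{t-1})$, and a \emph{cold start} means $\bphi_{-1}=0$. The loop is \emph{recursively feasible} if $V(x_t)<\infty$ for all $t$. In that case all constraints hold, because $\br_t\in\cC(x_t)$.

We use the standard Douglas--Rachford form of the iteration \cite{eckstein}. Put $H=2M/\rho$. For $\bz\in\R^s$ define
\begin{equation}\label{eq:DR}
\br=\Pi_x\bz,\quad \bv=\bz-\br,\quad \bu=(I+H)^{-1}(\br-\bv),\quad \bw=\br-\bu,\quad T_x\bz=\bz-\alpha\bw .
\end{equation}
The argument of the first projection is the linear function
\[
\bzeta(\bphi)=\alpha(I+H)^{-1}(\br-\bv)+(1-\alpha)\br+\bv ,
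\]
which does not depend on $x$. With $\bzeta_t=\bzeta(\bphi_{t-1})$, the loop \eqref{eq:loop} satisfies
\begin{equation}\label{eq:zloop}
\br_t=\Pi_{x_t}T_{x_t}^{\ell-1}\bzeta_t,\qquad \bzeta_{t+1}=T_{x_t}^{\ell}\bzeta_t .
\end{equation}

As in \cite{source}, let $p=2\lambda^-(M)$, $L=2\lambda^+(M)$ and $\kappa=L/p$. The usual step size is $\sqrt{pL}$. Set
\[
\sigma=\max\Big\{\frac{\rho}{\sqrt{pL}},\frac{\sqrt{pL}}{\rho}\Big\},\quad
\bar\kappa=\sigma\sqrt\kappa,\quad
h=\frac{\sqrt\kappa}{\sigma}+\frac1{2-\alpha},\quad
\tau=1-\frac{\alpha}{1+\bar\kappa},\quad
\|\bz\|_*^2=\frac{\rho}{2\bar\kappa}\|\bz\|^2 .
\]
Thus $\bar\kappa$ is the larger, and $\sqrt\kappa/\sigma$ the smaller, of $\lambda^+(H)=L/\rho$ and $\lambda^+(H^{-1})=\rho/p$. For $\varepsilon\in(0,1)$ let
\begin{equation}\label{eq:ell}
\ell(\varepsilon)=\min\left\{1+\frac{\log(\bar\kappa^2/\varepsilon)}{2\log(1/\tau)},\ \
4+\frac{\bar\kappa\log(1/\varepsilon)+15\bar\kappa+5h\log\big(3\bar\kappa(h+1)\big)}{\alpha}\right\}.
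\end{equation}

\begin{proposition}\label{prop:admm}
Let $V(x)<\infty$. Then $T_x$ is a $\tau$-contraction with fixed point $\bz^\star(x)=(I-H)\br^\star(x)$, and $\|\bz^\star(x)\|_*^2\le V(x)$. For every $\bzeta$ and every integer $\ell\ge\ell(\varepsilon)$,
\[
\max\big\{J(\Pi_xT_x^{\ell-1}\bzeta)-V(x),\ \|T_x^\ell\bzeta-\bz^\star(x)\|_*^2\big\}\le\varepsilon\,\|\bzeta-\bz^\star(x)\|_*^2 .
\]
\end{proposition}

The proof is in Appendix~\ref{app:admm}. The contraction factor is that of \cite{giselsson}, and it gives the first entry of \eqref{eq:ell}. The second entry is the one that has the correct order for all step sizes.

\section{Optimal MPC Properties}

This section bounds the optimal cost and shows when a suboptimal plan keeps the next problem feasible. Put
\[
\chi=\lambda^+(Q^{-1}P)\ge1,\qquad d=c/\chi,\qquad \gamma_N=N+\chi,\qquad \Gamma_N=\{x:V(x)\le Nd+c\}.
\]
Note that $Nd+c=\gamma_Nd$. Since $\chi\le\lambda^+(P)/\lambda^-(Q)$, the set $\Gamma_N$ contains the set of the same name in \cite{source}. The first lemma follows the argument of \cite{limon}.

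\begin{lemma}\label{lem:value}
On $\Gamma$, the plan $\br^\star(x)$ is given by $\nu_i=-K\xi_i$, so it is linear in $x$ and $V(x)=\|x\|_P^2$. On $\Gamma_N$, we have $V(x)\le\gamma_N\|x\|_Q^2$ and the optimal plan ends in $\Gamma$.
\end{lemma}

\begin{proof}
The Riccati equation gives
\begin{equation}\label{eq:lqr}
\|(A-BK)x\|_P^2\le\|x\|_P^2-\|x\|_Q^2\le(1-1/\chi)\|x\|_P^2 .
\end{equation}
So the feedback $-K$ is feasible from $\Gamma$, and it is optimal by \eqref{eq:J}. Hence $V(x)\le\chi\|x\|_Q^2$ on $\Gamma$. Outside $\Gamma$ we have $\|x\|_Q^2>d$, which gives the bound on $\Gamma_N\setminus\Gamma$. It also shows that a plan of cost at most $Nd+c$ visits $\Gamma$. By \eqref{eq:J} and uniqueness, the optimal plan follows $-K$ after such a visit.
\end{proof}

From now on $\gamma$ is any number in $[2,\gamma_N]$ such that
\begin{equation}\label{eq:gamma}
V(x)\le\gamma\|x\|_Q^2\qquad\text{for all }x\in\Gamma_N .
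\end{equation}
One can always take $\gamma=N+\chi$, whatever the constraint sets are.

\begin{lemma}\label{lem:step}
Let $\br\in\cC(x)$ have first input $\nu_0$, and let $x^+=Ax+B\nu_0$.
\begin{enumerate}
\item[(i)] If $J(\br)-\|x\|_Q^2\le(N-1)d+c$, then $V(x^+)\le J(\br)-\|x\|_Q^2-\|\nu_0\|_R^2$.
\item[(ii)] If $x\in\Gamma_N$ and $J(\br)-V(x)\le d/(16\kappa\gamma_N)$, then $V(x^+)\le(N-\frac12)d+c$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Some $\xi_j$ with $1\le j\le N$ lies in $\Gamma$, since otherwise $J(\br)-\|x\|_Q^2>(N-1)d+c$. From $x^+$, apply $\nu_1,\dots,\nu_{j-1}$ and then the feedback $-K$. This plan is feasible, and \eqref{eq:J} gives the bound on its cost.

(ii) Every $\delta\in\R^n$ satisfies
\begin{equation}\label{eq:Akappa}
\|\delta\|_Q^2+\|A\delta\|_P^2\le J(\delta,0,\dots,0)\le\lambda^+(M)\|\delta\|^2\le\kappa\|\delta\|_P^2 .
\end{equation}
The last step holds because $\|\delta\|_P^2$ is the cost of a plan starting at $\delta$. Optimality of $\br^\star=\br^\star(x)$ gives $J(\br-\br^\star)\le J(\br)-V(x)$, so $\kappa J(\br-\br^\star)\le d/(16\gamma_N)$.

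Shift $\br$ and $\br^\star$ by one step and append to both the same input $-K\xi_N^\star\in\cU$. Call the results $\tilde\br$ and $\tilde\br^\star$. By \eqref{eq:lqr} and \eqref{eq:Akappa} with $\delta=\xi_N-\xi_N^\star$, the final state of $\tilde\br$ has $P$-norm at most
\[
\sqrt{c-d}+\sqrt{d/(16\gamma_N)}\le\sqrt{c-d}+d/(2\sqrt c)\le\sqrt c .
\]
Thus $\tilde\br\in\cC(x^+)$. Also $J(\tilde\br^\star)\le V(x)-\|x\|_Q^2\le(\gamma_N-1)d$, and $J(\tilde\br-\tilde\br^\star)\le\kappa J(\br-\br^\star)$ by \eqref{eq:Akappa}. Therefore
\[
\sqrt{V(x^+)}\le\sqrt{(\gamma_N-1)d}+\sqrt{d/(16\gamma_N)}\le\sqrt{(\gamma_N-\tfrac12)d}.\qedhere
\]
\end{proof}

\section{Closed-loop Stability Analysis}

We first give an explicit sufficient number of iterations. Define
\[
\cW(x,\bphi)=\max\big\{V(x),\tfrac14\|\bzeta(\bphi)\|_*^2\big\},\qquad
\Omega=\big\{(x,\bphi):\cW(x,\bphi)\le(N-\tfrac12)d+c\big\},
\]
and write $\cW_t=\cW(x_t,\bphi_{t-1})$. For a cold start, $\cW_0=V(x_0)$.

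\begin{theorem}\label{thm:upper}
Let $\rho>0$, $\alpha\in(0,2)$ and $\ell^\star:=\ell(1/(27\gamma))$. Then
\begin{equation}\label{eq:order}
\ell^\star\le C_\alpha\sqrt\kappa\,\big(\sigma\log\gamma+\sigma^{-1}\log\kappa\big),
\end{equation}
where $C_\alpha$ depends only on $\alpha$. For every $\ell\ge\ell^\star$ the following hold.
\begin{enumerate}
\item[(i)] The set $\Omega$ is a forward invariant ROA of \eqref{eq:loop}. On it the loop is recursively feasible and exponentially stable, with $\cW_{t+1}\le(1-\frac1{2\gamma})\cW_t$.
\item[(ii)] If $\ell\ge\ell(\varepsilon)$ with $\varepsilon\le1/(27\gamma)$, then trajectories starting in $\Omega$ satisfy
\[
\sum_{t\ge0}\big(\|x_t\|_Q^2+\|u_t\|_R^2\big)\le V(x_0)+18\gamma\varepsilon\,\cW_0 .
\]
\item[(iii)] Let $x_0\in\Gamma_N$ and $\bphi_{-1}\in\R^{2s}$ be arbitrary. Then $(x_1,\bphi_0)\in\Omega$, provided the solve at $t=0$ uses at least $\ell(\varepsilon_0)$ iterations, where $\varepsilon_0^{-1}=144\kappa\gamma_N^2\max\{1,\cW_0/(Nd+c)\}$.
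\end{enumerate}
\end{theorem}

\begin{proof}
Let $(x_t,\bphi_{t-1})\in\Omega$ and $\ell\ge\ell(\varepsilon)$ with $\varepsilon\le1/(27\gamma)$. By Proposition~\ref{prop:admm}, $\|\bzeta_t-\bz^\star(x_t)\|_*\le3\sqrt{\cW_t}$, and hence
\begin{equation}\label{eq:onestep}
J(\br_t)\le V(x_t)+9\varepsilon\cW_t,\qquad \|\bzeta_{t+1}\|_*\le\sqrt{V(x_t)}+3\sqrt{\varepsilon\cW_t}.
\end{equation}
By \eqref{eq:gamma} and $2\le\gamma\le\gamma_N$,
\[
J(\br_t)-\|x_t\|_Q^2\le\Big(1-\frac2{3\gamma}\Big)\cW_t\le\Big(1-\frac2{3\gamma_N}\Big)\Big(\gamma_N-\frac12\Big)d\le(\gamma_N-1)d .
\]
Lemma~\ref{lem:step}(i) therefore applies and gives $V(x_{t+1})\le(1-\frac2{3\gamma})\cW_t$. Since $3\sqrt\varepsilon\le\frac12$, we also have $\frac14\|\bzeta_{t+1}\|_*^2\le\frac9{16}\cW_t$. Both factors are at most $1-\frac1{2\gamma}$. This proves the decrease, the invariance and recursive feasibility.

The maps $\Pi_x$ and $I-\Pi_x$ are nonexpansive, so $\br_t$ and $\bv_t$ lie within $\|\bzeta_t-\bz^\star(x_t)\|$ of $\br^\star(x_t)$ and $-H\br^\star(x_t)$. Hence $\|x_t\|^2+\|\bphi_t\|^2=O(\cW_t)$. By \eqref{eq:gamma}, $\cW_0=O(\|x_0\|^2+\|\bphi_{-1}\|^2)$. This proves (i).

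For (ii), Lemma~\ref{lem:step}(i) and \eqref{eq:onestep} bound the stage cost by $V(x_t)-V(x_{t+1})+9\varepsilon\cW_t$. Sum over $t$ and use $\sum_t\cW_t\le2\gamma\cW_0$.

For (iii), the estimates \eqref{eq:onestep} hold at $t=0$ with $\varepsilon_0$, and $9\varepsilon_0\cW_0\le d/(16\kappa\gamma_N)$. Lemma~\ref{lem:step}(ii) bounds $V(x_1)$. Moreover $\frac14\|\bzeta_1\|_*^2\le\frac14(\frac98)^2\gamma_Nd\le(\gamma_N-\frac12)d$.

Finally, $\log(3\bar\kappa(h+1))\le O_\alpha(1)+\log\sigma+\log\kappa$. Multiplying by $h$ gives $O_\alpha(\bar\kappa+\sigma^{-1}\sqrt\kappa\log\kappa)$, so the second entry of \eqref{eq:ell} yields \eqref{eq:order}.
\end{proof}

A cold start thus needs no extra work when $V(x_0)\le(N-\frac12)d+c$. For the rest of $\Gamma_N$, part (iii) replaces the accurate initial iterate assumed in \cite{source} by one longer solve of explicit length.

Next we consider long horizons. Since $\lambda^+(M)\ge\lambda^-(P)\|A^N\|^2$ and $\lambda^-(M)\le\lambda^-(P)$, we have $\sqrt\kappa\ge\|A^N\|$. If the spectral radius of $A$ exceeds one, both $\ell^\star$ and the bound of \cite{source} grow exponentially with $N$. On a fixed region this growth is unnecessary.

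\begin{theorem}\label{thm:horizon}
Fix the plant, the costs, the constraints, $\rho>0$, $\alpha\in(0,2)$ and a level $\theta>0$. Let $N_0\ge1$ satisfy $\theta\le(N_0-1)d+c$. There are constants $\ell_\theta$ and $C_\theta$, independent of $N$, with the following property. For all $N\ge N_0$ and $\ell\ge\ell_\theta$, the origin of \eqref{eq:loop} is asymptotically stable. Every trajectory with $V_N(x_0)\le\theta$ and $\|\bzeta_0\|^2\le\theta$ converges to it and satisfies
\[
V_N(x_t)\le\theta\ \text{ for all }t,\qquad \sum_{t\ge0}V_N(x_t)\le C_\theta\big(V_N(x_0)+\|\bzeta_0\|^2\big).
\]
\end{theorem}

Here $\tau$ may tend to one as $N$ grows, so the contraction gives no uniform estimate. The proof, in Appendix~\ref{app:horizon}, instead shows that the optimization error summed over time has gain $O(\ell^{-1/2})$, uniformly in $N$. The function $V_N$ is at most the constrained infinite-horizon optimal cost, which is convex. So any compact subset of the interior of the domain of that cost is covered by a single $\theta$.

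The last theorem shows that \eqref{eq:order} is sharp as a worst-case bound. One plant serves for all parameter choices.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ such that the following holds. For all $\kappa_0\ge3072$ and $\gamma_0\ge33$ there is a problem with $n=5$, $m=3$, $N=1$, box constraints, $\kappa\in[\kappa_0/2,\kappa_0]$ and $N+\chi\le\gamma_0$, for which the origin of \eqref{eq:loop} is unstable for every $\rho>0$, every $\alpha\in(0,2)$ and every integer
\[
1\le\ell\le\frac{c_0}{\alpha}\sqrt\kappa\,\big(\sigma\log\gamma_0+\sigma^{-1}\log\kappa\big).
\]
\end{theorem}

The construction is in Appendix~\ref{app:lower}.

\begin{corollary}\label{cor:tight}
Fix $\alpha\in(0,2)$, and consider all problems with condition number at most $\kappa\ge3072$ and with the constant in \eqref{eq:gamma} at most $\gamma\ge33$. The worst-case number of iterations per sample needed for stability is
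\begin{align*}
&\Theta\big(\sqrt\kappa\,\log(\kappa\gamma)\big)&&\text{for }\rho=\sqrt{pL},\\
&\Theta\big(\sqrt{\kappa\log\gamma\,\log(\kappa\gamma)}\big)&&\text{when $\rho$ is chosen optimally for each problem.}
\end{align*}
The second order is attained by $\rho=\sqrt{pL\log(\kappa\gamma)/\log\gamma}$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:lower}. The first claim is the case $\sigma=1$. For all $\sigma\ge1$,
\[
\sigma\log\gamma+\sigma^{-1}\log\kappa\ge\tfrac12\big(\sigma\log\gamma+\sigma^{-1}\log(\kappa\gamma)\big)\ge\sqrt{\log\gamma\,\log(\kappa\gamma)} .
\]
At the stated $\rho$, the left side is at most twice the right side.
\end{proof}

\section{Examples and Discussion}\label{sec:examples}

The double integrator of \cite{source} has $A=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$, $B=\left[\begin{smallmatrix}0\\1\end{smallmatrix}\right]$, $Q=I$, $R=10$, $\cU=[-\frac12,\frac12]$ and $N=3$. Here $K\approx[0.21\ \ 0.78]$ and $\gamma_N\approx18.7$. With $\sigma=1$ and the values $\kappa=88.76$, $\alpha=1.95$ reported there, \eqref{eq:ell} gives $\lceil\ell^\star\rceil=27$. The estimate reported in \cite{source} is $85$, obtained by evaluating $L_1$ without the state constraints. Ours holds with them.

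State constraints can make the difference arbitrarily large. Keep this plant and cost, take $N=1$, and let
\[
\cX=\{x:|x^{(1)}|+\vartheta|x^{(2)}|\le5,\ |x^{(2)}|\le5\},\qquad 0<\vartheta\le1 .
\]
At $x=(5,0)$ the only feasible input is $0$. At $x=(5-\vartheta,0)$ all of $\cU$ is feasible and the optimal input is $-\frac12$. Hence $L_1\ge1/(2\vartheta)$, and the bound of \cite{source} diverges as $\vartheta\to0$. With $\gamma=\gamma_N$, our $\ell^\star$ does not depend on $\vartheta$.

The results have limits. The bounds match only up to a factor depending on $\alpha$, and we give no formula for $\ell_\theta$. Theorem~\ref{thm:lower} concerns the loop \eqref{eq:loop}, so it does not apply to preconditioning, varying step sizes or shifted warm starts. As in \cite{source}, each iteration includes a projection onto $\cC(x)$, which couples the stages when there are state constraints.

\section{Conclusions}

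We determined the worst-case order of the number of ADMM iterations needed to stabilize the scheme of \cite{source}, at every step size. For bounded $\gamma$, it is $\sqrt\kappa\log\kappa$ at the usual step size and $\sqrt{\kappa\log\kappa}$ at the best one. The sufficient count can be computed from $A,B,Q,R,N$ and the solver parameters alone. On a fixed sublevel set, the count need not grow with the horizon. Its sharp dependence on the level remains open.

\begin{thebibliography}{99}
\bibitem{source} A.~Srikanthan, A.~Karapetyan, V.~Kumar, and N.~Matni, ``Closed-loop analysis of ADMM-based suboptimal linear model predictive control,'' arXiv:2409.11351, 2024.
\bibitem{graichen} K.~Graichen and A.~Kugi, ``Stability and incremental improvement of suboptimal MPC without terminal constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~55, no.~11, 2010.
\bibitem{liao2020} D.~Liao-McPherson, M.~M. Nicotra, and I.~Kolmanovsky, ``Time-distributed optimization for real-time model predictive control: Stability, robustness, and constraint satisfaction,'' \emph{Automatica}, vol.~117, 108973, 2020.
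\bibitem{zanelli} A.~Zanelli, Q.~Tran-Dinh, and M.~Diehl, ``A Lyapunov function for the combined system-optimizer dynamics in inexact model predictive control,'' \emph{Automatica}, vol.~134, 109901, 2021.
\bibitem{liao2021} D.~Liao-McPherson, T.~Skibik, J.~Leung, I.~Kolmanovsky, and M.~M. Nicotra, ``An analysis of closed-loop stability for linear model predictive control based on time-distributed optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~67, no.~5, 2022.
\bibitem{leung} J.~Leung, D.~Liao-McPherson, and I.~V. Kolmanovsky, ``A computable plant-optimizer region of attraction estimate for time-distributed linear model predictive control,'' in \emph{American Control Conference}, 2021.
\bibitem{karapetyan} A.~Karapetyan, E.~C. Balta, A.~Iannelli, and J.~Lygeros, ``On the finite-time behavior of suboptimal linear model predictive control,'' in \emph{IEEE Conference on Decision and Control}, 2023.
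\bibitem{darup} M.~Schulze Darup and G.~Book, ``On closed-loop dynamics of ADMM-based MPC,'' in \emph{Recent Advances in Model Predictive Control}, pp.~107--134, 2021.
\bibitem{bestler} A.~Bestler and K.~Graichen, ``Distributed model predictive control for continuous-time nonlinear systems based on suboptimal ADMM,'' arXiv:1706.09599, 2017.
\bibitem{leeuwen} S.~van Leeuwen and I.~Kolmanovsky, ``Suboptimal MPC with a computation governor: Stability, recursive feasibility, and applications to ADMM,'' arXiv:2411.07919, 2024.
\bibitem{scokaert} P.~O.~M. Scokaert, D.~Q. Mayne, and J.~B. Rawlings, ``Suboptimal model predictive control (feasibility implies stability),'' \emph{IEEE Trans. Autom. Control}, vol.~44, no.~3, 1999.
\bibitem{feller} C.~Feller and C.~Ebenbauer, ``A stabilizing iteration scheme for model predictive control based on relaxed barrier functions,'' arXiv:1603.04605, 2016.
\bibitem{nishihara} R.~Nishihara, L.~Lessard, B.~Recht, A.~Packard, and M.~Jordan, ``A general analysis of the convergence of ADMM,'' in \emph{International Conference on Machine Learning}, 2015.
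\bibitem{giselsson} P.~Giselsson and S.~Boyd, ``Linear convergence and metric selection for Douglas--Rachford splitting and ADMM,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~2, 2017.
\bibitem{limon} D.~Lim\'on, T.~Alamo, F.~Salas, and E.~F. Camacho, ``On the stability of constrained MPC without terminal constraint,'' \emph{IEEE Trans. Autom. Control}, vol.~51, no.~5, 2006.
\bibitem{gruene} L.~Gr\"une and A.~Rantzer, ``On the infinite horizon performance of receding horizon controllers,'' \emph{IEEE Trans. Autom. Control}, vol.~53, no.~9, 2008.
\bibitem{davis} D.~Davis and W.~Yin, ``Faster convergence rates of relaxed Peaceman--Rachford and ADMM under regularity assumptions,'' arXiv:1407.5210, 2014.
\bibitem{patrinos} P.~Patrinos, L.~Stella, and A.~Bemporad, ``Douglas--Rachford splitting: Complexity estimates and accelerated variants,'' arXiv:1407.6723, 2014.
\bibitem{liu} K.~Liu and J.~Hu, ``Sharp last-iterate objective bounds for Douglas--Rachford splitting,'' arXiv:2612.01305, 2026.
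\bibitem{eckstein} J.~Eckstein, \emph{Splitting Methods for Monotone Operators with Applications to Parallel Optimization}. PhD thesis, MIT, 1989.
\end{thebibliography}

\appendix

\section{Derivation of Proposition~\ref{prop:admm}}\label{app:admm}

To use duality, we allow any $H\succ0$ in \eqref{eq:DR} and replace $\Pi_x$ by the proximal map of a closed proper convex function $g$. The MPC case is the indicator function of $\cC(x)$. Let $\br^\star$ minimize $F=g+\frac12\|\cdot\|_H^2$. The definitions give
\[
\bv\in\partial g(\br),\qquad \bw=\bv+H\bu=\tfrac12(\bz-\mathcal R\bz),\qquad
\mathcal R:=\big(2(I+H)^{-1}-I\big)\circ(2\operatorname{prox}_g-I).
\]
The second factor of $\mathcal R$ is nonexpansive. The first has norm $\max_\lambda|1-\lambda|/(1+\lambda)<1$, where $\lambda$ runs over the eigenvalues of $H$. So $T=(1-\frac\alpha2)I+\frac\alpha2\mathcal R$ is a contraction. Its fixed point is $\bz^\star=\br^\star+\bv^\star$, where $\bv^\star=-H\br^\star\in\partial g(\br^\star)$, and $\|\bw\|\le\|\bz-\bz^\star\|$. Define
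\begin{equation}\label{eq:E}
E(\bz)=F(\br)-F(\br^\star)-\tfrac12\|\bw\|_H^2+h_H\|\bw\|^2\ \ge0,\qquad h_H=\lambda^+(H)+\frac1{2-\alpha}.
\end{equation}

\begin{lemma}\label{lem:merit}
Let a superscript $+$ denote evaluation at $T\bz$. Then $\|\bw^+\|\le\|\bw\|$, and
\begin{align}
F(\br)-F(\br^\star)-\tfrac12\|\bw\|_H^2&\le\|\bw\|\,\|\bz-\bz^\star\|,\label{eq:gap}\\
E(T\bz)&\le E(\bz)-\tfrac\alpha2\|\bw^+\|^2.\label{eq:descent}
\end{align}
\end{lemma}

\begin{proof}
Let $\Psi=F(\br)-\frac12\|\bw\|_H^2=g(\br)+\ip{H\bu}{\br}-\frac12\|\bu\|_H^2$. Convexity gives
\[
F(\br^\star)\ge g(\br)+\ip{\bv}{\br^\star-\br}+\ip{H\bu}{\br^\star}-\tfrac12\|\bu\|_H^2=\Psi-\ip{\bw}{\br-\br^\star}.
\]
Since $\|\br-\br^\star\|\le\|\bz-\bz^\star\|$, this proves \eqref{eq:gap}.

Write $\Delta$ for the increment from $\bz$ to $T\bz$. From $\Delta\br+\Delta\bv=-\alpha\bw$ and $\Delta\bv=\Delta\bw-H\Delta\bu$ we get
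\begin{equation}\label{eq:dr}
\Delta\br=-\alpha\bw-\Delta\bw+H\Delta\bu .
\end{equation}
Monotonicity of $\partial g$, together with \eqref{eq:dr} and $\Delta\br=\Delta\bu+\Delta\bw$, yields
\[
0\le\ip{\Delta\bv}{\Delta\br}=-\alpha\ip{\bw}{\Delta\bw}-\|\Delta\bw\|^2-\|\Delta\bu\|_H^2 .
\]
Consequently
\begin{equation}\label{eq:D}
D:=\|\bw\|^2-\|\bw^+\|^2\ge\tfrac{2-\alpha}{\alpha}\|\Delta\bw\|^2+\tfrac2\alpha\|\Delta\bu\|_H^2\ge0 .
\end{equation}
Using $g(\br^+)-g(\br)\le\ip{\bv^+}{\Delta\br}$ and then \eqref{eq:dr},
\begin{align*}
\Delta\Psi&\le\ip{\bw^+}{\Delta\br}+\ip{H\Delta\bu}{\bw}\\
&=-\alpha\|\bw^+\|^2+(\alpha-1)\ip{\bw^+}{\Delta\bw}+\ip{\bw+\bw^+}{H\Delta\bu}.
\end{align*}
By Young's inequality and \eqref{eq:D}, the last term is at most $\frac\alpha8\|\bw+\bw^+\|^2+\lambda^+(H)D$. Substitute the identities
\[
2\ip{\bw^+}{\Delta\bw}=\|\Delta\bw\|^2-D,\qquad \|\bw+\bw^+\|^2=4\|\bw^+\|^2+2D-\|\Delta\bw\|^2 .
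\]
This gives
\[
\Delta\Psi\le-\tfrac\alpha2\|\bw^+\|^2+\lambda^+(H)D+\tfrac{2-\alpha}4D+\tfrac{3\alpha-4}8\|\Delta\bw\|^2 .
\]
The last two terms sum to at most $D/(2-\alpha)$. This is immediate for $\alpha\le\frac43$. For $\alpha>\frac43$ it follows from \eqref{eq:D} and $2(2-\alpha)^2+\alpha(3\alpha-4)\le8$. Since $\Delta E=\Delta\Psi-h_HD$, we obtain \eqref{eq:descent}.
\end{proof}

\begin{lemma}\label{lem:residual}
Let $q\ge1$ and $k\ge2+\frac5\alpha\big(q+h_H\log(q(h_H+1))\big)$. Then the residual $\bw^k$ at $T^k\bz$ satisfies $\|\bw^k\|\le\|\bz-\bz^\star\|/q$.
\end{lemma}

\begin{proof}
Let $Z=\|\bz-\bz^\star\|>0$ and $a_j=E(T^j\bz)/Z^2$. By \eqref{eq:gap}, $a_j\le b_j+h_Hb_j^2$, where $b_j=\|\bw^j\|/Z\le1$. Hence $a_0\le h_H+1$ and
\[
b_j^2\ge\frac{a_j^2}{1+2h_Ha_j}.
\]
Indeed, this is clear if $a_j\le h_Hb_j^2$, and otherwise it follows from $(a_j-h_Hb_j^2)^2\le b_j^2$. By \eqref{eq:descent},
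\[
a_j\ge(1+y)a_{j+1},\qquad y:=\frac{\alpha a_{j+1}}{2(1+2h_Ha_{j+1})}\le\frac{\alpha(2-\alpha)}4\le\frac14 .
\]
The function $\Phi(a)=1/a-2h_H\log a$ is decreasing. As long as $a_{j+1}>0$,
\[
\Phi(a_{j+1})-\Phi(a_j)\ge\frac y{1+y}\Big(\frac1{a_{j+1}}+2h_H\Big)=\frac{\alpha}{2(1+y)}\ge\frac{2\alpha}5 .
\]
Since $\Phi(a_0)\ge-2h_H\log(h_H+1)$, we get $a_{k_1}\le1/q$ for
\[
k_1=\Big\lceil\tfrac5{2\alpha}\big(q+2h_H\log(q(h_H+1))\big)\Big\rceil .
\]
Now sum \eqref{eq:descent} from $k_1$ to $k-1$. The $b_j$ are nonincreasing, so $\frac\alpha2(k-k_1)b_k^2\le1/q$. The claim follows from $k-k_1\ge2q/\alpha$.
\end{proof}

The iteration is self-dual \cite{eckstein}. By Moreau's identity, replacing $(H,g)$ by $(H^{-1},g^*)$ replaces $(\br,\bv,\bu)$ by $(\bv,\br,-H\bu)$. It leaves $\bw$, $T$ and $\bz^\star$ unchanged. In the MPC case, Lemma~\ref{lem:residual} therefore holds with $h=\min\{h_H,h_{H^{-1}}\}$ in place of $h_H$.

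\begin{proof}[Proof of Proposition~\ref{prop:admm}]
Every eigenvalue $\lambda$ of $H$ lies in $[1/\bar\kappa,\bar\kappa]$. So $\mathcal R$ has Lipschitz constant at most $(\bar\kappa-1)/(\bar\kappa+1)$, which gives $\tau$. Also $(1-\lambda)^2\le\bar\kappa\lambda$, so $\|\bz^\star\|^2\le\bar\kappa\|\br^\star\|_H^2=2\bar\kappa V(x)/\rho$.

For any $\bz$, we have $\ip{\bv}{\br-\br^\star}\ge0$ and $\ip{\bv-\bv^\star}{\br-\br^\star}\ge0$. Hence
\[
\frac{J(\br)-V(x)}\rho\le\tfrac12\|\br-\br^\star\|_H^2+\ip{\bv-\bv^\star}{\br-\br^\star}\le\tfrac{\bar\kappa}2\|\bz-\bz^\star\|^2 .
\]
That is, $J(\br)-V(x)\le\bar\kappa^2\|\bz-\bz^\star\|_*^2$. With the contraction, this shows that the first entry of \eqref{eq:ell} suffices.

For the second entry, note that $\tau^2\le e^{-\alpha/\bar\kappa}$. After $\lceil\bar\kappa\log(1/\varepsilon)/\alpha\rceil$ applications of $T_x$, the distance $Z$ to $\bz^\star$ satisfies $Z^2\le\varepsilon\|\bzeta-\bz^\star\|^2$. Enough of the $\ell-1$ applications remain to use Lemma~\ref{lem:residual} with $h$ and $q=3\bar\kappa$. So the residual at $T_x^{\ell-1}\bzeta$ is at most $Z/(3\bar\kappa)$, and \eqref{eq:gap} gives
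\[
J(\br)-V(x)\le\rho Z^2\Big(\frac1{3\bar\kappa}+\frac1{18\bar\kappa}\Big)\le\varepsilon\|\bzeta-\bz^\star\|_*^2 .
\]
The bound on $T_x^\ell\bzeta$ follows from the contraction.
\end{proof}

\section{Proof of Theorem~\ref{thm:horizon}}\label{app:horizon}

In this proof $\lesssim$ and $\asymp$ hide positive constants that depend only on the fixed data and on $N_0$. They do not depend on $N$, $\ell$, $t$ or the trajectory. We write $V_t=V_N(x_t)$ and $\bz_t^\star=\bz^\star(x_t)$.

\textbf{Step 1: uniform bounds on the solution.} Let $\bar\bu$ be the truncation of a plan $\bu$ to horizon $N_0$. By \eqref{eq:J}, $J_{N_0}(\bar\bu)\le J_N(\bu)$, so $V_{N_0}\le V_N$ and $\{V_N\le\theta\}\subseteq\Gamma_{N_0}$. On $\Gamma_{N_0}$, Lemma~\ref{lem:value} lets us extend the optimal $N_0$-step plan by the feedback $-K$ at no extra cost. So $V_N=V_{N_0}$ there, and this extension is $\br^\star$.

The squares in \eqref{eq:J} with $i\ge N_0$ vanish at $\br^\star$, and so do their gradients. Hence $M_N\br^\star=(M_{N_0}\bar\br^\star,0)$. Also $M_N\succeq\min\{\lambda^-(Q),\lambda^-(R)\}I$. It follows that
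\begin{equation}\label{eq:uniform}
\lambda^+(H^{-1})\lesssim1,\qquad \|\br^\star(x)\|^2+\|\bz^\star(x)\|^2\lesssim V_N(x)\quad\text{on }\Gamma_{N_0}.
\end{equation}

\textbf{Step 2: dissipation.} Let $G(\bz;x)$ be the function \eqref{eq:E} for the dual pair $(H^{-1},g^*)$. It satisfies \eqref{eq:descent}. Put $\be=\bu-\br^\star$. Substituting $g^*(\bv)=\ip{\bv}{\br}$, $\bv=\bw-H\bu$ and the dual optimal value $-\frac12\|\br^\star\|_H^2$ gives
\[
G=\ip{\bv}{\br-\br^\star}+\tfrac12\|\be\|_H^2-\ip{\bw}{\be}+h_{H^{-1}}\|\bw\|^2 .
\]
Since $|\ip{\bw}{\be}|\le\frac14\|\be\|_H^2+\lambda^+(H^{-1})\|\bw\|^2$,
\begin{equation}\label{eq:equiv}
G\asymp\ip{\bv}{\br-\br^\star}+\|\be\|_H^2+\|\bw\|^2 ,
\end{equation}
where all three terms are nonnegative. Expanding with $\br-\br^\star=\bw+\be$ and $\bv-\bv^\star=\bw-H\be$ gives
\[
\|\bz-\bz^\star\|^2-\|T_x\bz-\bz^\star\|^2=\alpha(2-\alpha)\|\bw\|^2+2\alpha\|\be\|_H^2+2\alpha\ip{\bv-\bv^\star}{\br-\br^\star}.
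\]
As $\ip{\bv^\star}{\br-\br^\star}\le0$, the right side is at least $c_1G$ for a uniform $c_1>0$.

Let $G_t=G(T_{x_t}^{\ell-1}\bzeta_t;x_t)$. Sum over the $\ell$ iterations at time $t$, along which $G$ is nonincreasing:
\begin{equation}\label{eq:dissipation}
c_1\ell G_t\le\|\bzeta_t\|^2-\|\bzeta_{t+1}\|^2+2X_t,\qquad X_t:=\ip{\bzeta_{t+1}-\bzeta_t}{\bz_t^\star}.
\end{equation}

\textbf{Step 3: the cross term.} Suppose that $t\ge1$, $V_{t-1},V_t\le\theta$ and $\|\bzeta_t\|^2\le\ell$. We claim that
\begin{equation}\label{eq:cross}
|X_t|\lesssim\sqrt\ell\,\beta_t,\qquad \beta_t:=V_t+V_{t-1}+G_{t-1}.
\end{equation}
Nonexpansiveness and \eqref{eq:uniform} give $|X_t|\le2\|\bzeta_t-\bz_t^\star\|\,\|\bz_t^\star\|\lesssim\sqrt\ell$. This proves the claim if $V_t$ or $V_{t-1}$ exceeds $c/9$.

Otherwise put $x=x_t$ and $x'=x_{t-1}$. Then $x$, $x'$ and $2x'-x$ all lie in $\Gamma$. Evaluate \eqref{eq:DR} at $\bzeta_t$ for both states, using primes for $x'$, and let $\by=\br-\br^\star(x)$. By convexity and the linearity of $\br^\star$ on $\Gamma$,
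\[
\br^\star(x')+\tfrac12\by=\tfrac12\br+\tfrac12\br^\star(2x'-x)\in\cC(x').
\]
Since $\bv'$ is normal to $\cC(x')$ at $\br'$, we get $\ip{\bv'}{\by}\le2\ip{\bv'}{\br'-\br^\star(x')}$. Using $\bv=\bv'+\br'-\br$ and Young's inequality,
\[
\ip{\bv}{\by}+\tfrac12\|\by\|^2\le2\ip{\bv'}{\br'-\br^\star(x')}+\tfrac12\|\br'-\br^\star(x)\|^2\lesssim\beta_t .
\]
The last step uses \eqref{eq:uniform}, \eqref{eq:equiv} and $G(\bzeta_t;x')\le G_{t-1}$. Thus $\ip{\bv}{\by}\lesssim\beta_t$ and $\|\br-\br'\|^2\lesssim\beta_t$.

Because $\bu-\bu'=2(I+H)^{-1}(\br-\br')$, both $\|\bu-\bu'\|_H$ and $\|\bw-\bw'\|$ are at most $\|\br-\br'\|$. So \eqref{eq:equiv} gives $G(\bzeta_t;x)\lesssim\beta_t$. By \eqref{eq:descent} and \eqref{eq:equiv}, the squared residuals of all iterations at time $t$ sum to $\lesssim\beta_t$. The Cauchy--Schwarz inequality gives $\|\bzeta_{t+1}-\bzeta_t\|^2\lesssim\ell\beta_t$. With $\|\bz_t^\star\|^2\lesssim\beta_t$, this proves \eqref{eq:cross}.

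\textbf{Step 4: the plant.} Let $V_t\le\theta$. Write $\br_t=\br^\star+\be+\bw$ and truncate:
\[
\sqrt{J_{N_0}(\bar\br_t)}\le\sqrt{V_t}+\|\be\|_{M_N}+\sqrt{\lambda^+(M_{N_0})}\,\|\bw\| .
\]
By \eqref{eq:equiv}, Young's inequality and Lemma~\ref{lem:value}, there is a uniform $C_1$ with
\[
J_{N_0}(\bar\br_t)-\|x_t\|_Q^2\le\Big(1-\frac1{2\gamma_{N_0}}\Big)V_t+C_1G_t .
\]
If $C_1G_t\le\theta/(2\gamma_{N_0})$, the right side is at most $\theta$. Lemma~\ref{lem:step}(i) at horizon $N_0$ and Step 1 then give
\begin{equation}\label{eq:plant}
V_{t+1}\le\Big(1-\frac1{2\gamma_{N_0}}\Big)V_t+C_1G_t\le\theta .
\end{equation}

\textbf{Step 5: induction.} Let $D_0=V_0+\|\bzeta_0\|^2\le2\theta$, so that $|X_0|\lesssim D_0$. Suppose that $\|\bzeta_j\|^2\le\ell$ for $j\le t$ and that \eqref{eq:plant} holds at all times $j<t$. This is true for $t=0$ when $\ell\ge\theta$. Summing \eqref{eq:plant}, and then \eqref{eq:dissipation} with \eqref{eq:cross}, gives
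\[
\sum_{j\le t}V_j\lesssim D_0+\sum_{j\le t}G_j,\qquad
\|\bzeta_{t+1}\|^2+\ell\sum_{j\le t}G_j\lesssim\sqrt\ell\Big(D_0+\sum_{j\le t}G_j\Big).
\]
For $\ell$ above a uniform threshold, the last sum can be absorbed on the left. Then
\begin{equation}\label{eq:sums}
\sum_{j\le t}G_j\lesssim\frac{D_0}{\sqrt\ell},\qquad \|\bzeta_{t+1}\|^2\lesssim\sqrt\ell\,D_0,\qquad \sum_{j\le t}V_j\lesssim D_0 .
\end{equation}
For $\ell$ above a larger uniform threshold $\ell_\theta$, these bounds imply $\|\bzeta_{t+1}\|^2\le\ell$ and $C_1G_t\le\theta/(2\gamma_{N_0})$. This closes the induction.

The bounds \eqref{eq:sums} give Lyapunov stability in $(x,\bzeta)$ and $V_t\to0$. For each fixed $N$ we have $\|\bzeta_{t+1}\|\le\tau\|\bzeta_t\|+2\|\bz_t^\star\|$, so $\bzeta_t\to0$. Both properties pass to $\bphi_t$ as in the proof of Theorem~\ref{thm:upper}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

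Put $a=(\kappa_0/12)^{1/4}\ge4$ and $\eta=2/(\gamma_0-1)\le1/16$. Let $N=1$, let $\cX,\cU$ be unit boxes centered at the origin, and let $e_1,e_2$ be the standard basis of $\R^2$.

\textbf{The problem.} It consists of three decoupled blocks. With $b=\sqrt{1-\eta/4}$ and $y=(-(1-\eta),\sqrt\eta)^\top$, the first block is
\[
A=\begin{bmatrix}-(1-\eta)&\sqrt\eta\\ 1/b&0\end{bmatrix},\quad B=be_2,\quad R=\frac\eta4,\quad Q=I-yy^\top-(b^{-2}-1)e_1e_1^\top .
\]
It is controllable, and $Q\succeq(\eta-\eta^2-\eta/3)I\succeq\frac\eta2I$. The Riccati equation holds with $P=I$, $S=1$ and $K=e_1^\top$. The second block is a copy of the first with $Q$ and $R$ multiplied by $a^4$. The third is scalar:
\[
A=a,\quad B=R=1,\quad Q=2a^2-\frac{2a^4}{1+2a^2}>a^2,\quad P=2a^2,\quad S=1+2a^2,\quad K=\frac{2a^3}{S}.
\]
For the whole problem, $\chi\le2/\eta=\gamma_0-1$.

In the first block, $M$ has eigenvalues $1$ and $(3\pm\sqrt5)/2$. In the second, these are multiplied by $a^4$. In the third, $\det M=PS\ge4a^4\ge\tr M$, so the eigenvalues lie in $[1,4a^4]$. Hence $\kappa\in[6a^4,12a^4]$ and $\sqrt{pL}\in[2a^2,3a^2]$. In particular, $\sigma$ is within a factor $3/2$ of
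\[
\sigma_0:=\max\{\rho/(2a^2),\ 2a^2/\rho\}.
\]

\textbf{The local dynamics.} Near the origin, $\Pi_x$ only resets $\xi_0$ to $x$. The loop in $(x,\bzeta)$ is then linear and splits into blocks. The map $\bphi\mapsto\bzeta(\bphi)$ is onto, since $\bzeta(\br,\br)=(2-\alpha)\br$. It therefore suffices to find an eigenvalue outside the closed unit disk in one block.

In the first two blocks, the second state coordinate of the plan is decoupled in $J$ and does not affect the input, so we omit that coordinate of $\bzeta$. In every block the solver then acts on a cost $P\xi^2+S(\nu+K\xi)^2$ with scalars $P,S,K$, where $\xi$ is the first state coordinate. Put
\[
\hat P=2P/\rho,\qquad \hat S=2S/\rho,\qquad \Delta=\det(I+H)=(1+\hat P)(1+\hat S)+\hat SK^2 .
\]
By \eqref{eq:DR}, the fixed point is $\bz_0\xi$ and the linear part of $T_x$ is $T=I-\alpha Y$, where
\[
\bz_0=\begin{bmatrix}1-\hat P\\-K\end{bmatrix},\qquad
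Y=\frac1\Delta\begin{bmatrix}1+\hat S&\hat SK\\-\hat SK&\hat S(1+\hat P)\end{bmatrix}.
\]
Direct calculation gives
\begin{equation}\label{eq:Y}
\tr Y=\frac{1+2\hat S+\hat P\hat S}\Delta,\qquad \det Y=\frac{\hat S}\Delta,\qquad e_2^\top Y\bz_0=-2K\det Y .
\end{equation}
By \eqref{eq:zloop}, the controller is
\begin{equation}\label{eq:linear}
u=-K\xi+e_2^\top T^{\ell-1}(\bzeta-\bz_0\xi),\qquad \bzeta^+=\bz_0\xi+T^\ell(\bzeta-\bz_0\xi).
\end{equation}

\textbf{The term $\sigma\log\gamma_0$.} In the first two blocks, $K=1$ and $\hat P=\hat S$ equals $2/\rho$ or $2a^4/\rho$. So
\[
\det Y=\mu:=(\hat S+3+1/\hat S)^{-1},\qquad \tr Y=1-\mu .
\]
For one of these blocks $\mu\le1/(a^2\sigma_0)\le1/16$, and we consider that block.

The polynomial $\omega^2-(1-\mu)\omega+\mu$ changes sign between $\mu$ and $2\mu$. Thus $Y$ has eigenvalues $\omega_1\in(\mu,2\mu)$ and $\omega_2\in(1-3\mu,1-2\mu)$. The eigenvalues $\lambda_i=1-\alpha\omega_i$ of $T$ have a positive sum, so $|\lambda_2|<\lambda_1<1$. By \eqref{eq:Y},
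\[
-e_2^\top T^k\bz_0=(1-q)\lambda_1^k+q\lambda_2^k,\qquad q=\frac{2\mu-\omega_1}{\omega_2-\omega_1}\in\Big(0,\frac1{11}\Big].
\]
For real $\lambda\le-1$, look for a trajectory proportional to $\lambda^t$. Equation \eqref{eq:linear} gives $u=(\psi(\lambda)-1)\xi$, where
\[
\psi(\lambda)=(1-\lambda)\,e_2^\top T^{\ell-1}(\lambda I-T^\ell)^{-1}\bz_0 .
\]
Substituting into the plant shows that $\lambda$ is a closed-loop eigenvalue whenever
\[
f(\lambda):=\lambda(\lambda+1-\eta)-\sqrt\eta\,\big(1/b-b+b\psi(\lambda)\big)=0 .
\]
The function $\psi$ is continuous and bounded on $(-\infty,-1]$, so $f(\lambda)\to\infty$ as $\lambda\to-\infty$. At the other end,
\[
\psi(-1)=\frac{2(1-q)\lambda_1^{\ell-1}}{1+\lambda_1^\ell}+\frac{2q\lambda_2^{\ell-1}}{1+\lambda_2^\ell}\ge(1-3q)\lambda_1^{\ell-1}.
\]
Here the second term can be negative only for even $\ell$, and then its denominator is at least one. Since $\alpha\omega_1\le2\alpha\mu\le\frac14$, we have $\lambda_1\ge e^{-4\alpha\mu}$. Therefore $f(-1)\le\eta-\frac12\sqrt\eta\,e^{-4\alpha\mu\ell}$. This is negative, and there is an eigenvalue below $-1$, whenever
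\begin{equation}\label{eq:lb1}
\ell<\frac{a^2\sigma_0}{8\alpha}\log\frac1{4\eta}.
\end{equation}

\textbf{The term $\sigma^{-1}\log\kappa$.} In the third block, $\Delta\ge\hat P+\hat SK^2\ge4a^4/\rho$ and $S\le9a^2/4$. So \eqref{eq:Y} gives
\[
\tr Y\le\frac\rho{4a^4}+\frac S{a^4}+\frac{2S}{a^2\rho}\le\frac{5\sigma_0}{a^2}.
\]
Suppose that $\sigma_0\le a^2/20$. Then $\delta:=1-\alpha\tr Y\ge\frac12$ and $\det T=\delta+\alpha^2\det Y\ge\delta$. Moreover $\adj T=\delta I+\alpha Y$, so $-e_2^\top(\adj T)\bz_0\ge K\delta$ by \eqref{eq:Y}.

The change of variables $(\xi,\bzeta)\mapsto(\xi,\bzeta-\bz_0\xi)$ has determinant one. By \eqref{eq:linear} and $a>K>0$, the determinant of the closed-loop matrix is therefore
\begin{align*}
\det\begin{bmatrix}a-K&e_2^\top T^{\ell-1}\\ \bz_0&T^\ell\end{bmatrix}
&=(\det T)^{\ell-1}\big((a-K)\det T-e_2^\top(\adj T)\bz_0\big)\\
&\ge a\delta^\ell\ge a\,e^{-10\alpha\sigma_0\ell/a^2}.
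\end{align*}
It exceeds one, and the loop is unstable, whenever
\begin{equation}\label{eq:lb2}
\ell<\frac{a^2\log a}{10\alpha\sigma_0}.
\end{equation}

If instead $\sigma_0>a^2/20$, then $\sigma_0^2\ge\sigma_0\ge\frac12\log a$. In that case the threshold in \eqref{eq:lb2} is at most twice the threshold in \eqref{eq:lb1}. In both cases, the loop is unstable for all $\ell$ below one third of the sum of the two thresholds. Up to absolute factors, $a^2$, $\log a$, $\sigma_0$ and $\log(1/(4\eta))$ equal $\sqrt\kappa$, $\log\kappa$, $\sigma$ and $\log\gamma_0$. This proves the theorem. \qed

\end{document}
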